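\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lsep}{\ell_{\rm sep}}
\newcommand{\lagn}{\ell_{\rm agn}}
\newcommand{\lmm}{\ell_{\rm mm}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\em Proof:}}{\hspace*{\fill}\mbox{$\diamond$}\par\medskip}

\begin{document}

\title{The Sample Complexity of Learning with\\ Heavy-Tailed Data and Spectral Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
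Dimension-independent bounds for margin classification with unbounded data are
known when the eigenvalues of the second moment operator of the data are
summable. We determine, up to absolute constants and for every spectrum, how
many examples are needed when nothing else is assumed about the distribution
of the features. Let $s_i$ be the eigenvalues divided by the squared margin.
Under a mild non-degeneracy condition, the minimax sample complexity for
expected error $\eps$ is of order $\eps^{-1}\sum_i\min(1,s_i/\eps)^2$ for
separable data. For arbitrary labels and excess error $\eps$, it is of order
$\eps^{-2}\sum_i\min(1,s_i,s_i^2/\eps)$. Dimension-independent learning is
therefore possible exactly when the eigenvalues are \emph{square} summable.
In contrast, we show that the maximum margin classifier succeeds exactly when
they are summable, and that no choice of soft margin helps. If the $i^{th}$
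principal component has magnitude $i^{-\alpha}$, the two thresholds are
$\alpha=1/4$ and $\alpha=1/2$. The first can be reached by a convex program.
For Diffusion Maps, we exhibit graphs on $n$ vertices on which a constant
number of examples suffices, while the maximum margin classifier needs
$\Omega(\sqrt n)$.
\end{abstract}

\section{Introduction}

The classical theory of margins measures the difficulty of a classification
problem by the ratio between the radius of the data and the margin. This ratio
is large or infinite for heavy-tailed features and for many kernels built from
the eigenvectors of a graph. Mahoney and Narayanan~\cite{MN} showed that the
radius may be replaced by the root mean square norm, which depends only on the
spectrum of the second moment operator. Their work leads to two questions.
Which spectra permit dimension-independent learning, and at what cost? And is
maximizing the margin the right way to learn from such data? In this paper, we
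answer the first question up to absolute constants, and we show that the answer
to the second is no.

\subsection{Overview of the problems}

Let $\HH$ be a separable infinite-dimensional Hilbert space, and let $P$ be the
distribution of an example $(x,y)\in\HH\times\{\pm1\}$. Its second moment
operator $\Sigma$ is defined by $\ip{v}{\Sigma v}=\E\ip{v}{x}^2$. Given a
sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$, let $\PP(\lambda)$ consist of all
$P$ for which $\Sigma$ is compact and has $i^{th}$ largest eigenvalue at most
$\lambda_i$ for every $i$. The eigenvectors are unknown. We assume no bound on
the dimension, no higher moments, and no independence among the features.

The risk of a classifier $h$ is $R(h)=\p[h(x)\ne y]$. For a margin $\Delta>0$,
the best margin error is
$$
R_\Delta=\inf_{\|w\|\le1}\p[\,y\ip{w}{x}<\Delta\,].
$$
We call $P$ \emph{separable} if some $w$ with $\|w\|\le1$ has
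$y\ip{w}{x}\ge\Delta$ almost surely. A learner, which may be randomized,
receives $\ell\ge1$ independent examples and returns a classifier $\hat h$. We
study three sample complexities.
\begin{itemize}
\item $\lsep(\eps)$ is the least $\ell$ for which some learner has
$\E R(\hat h)\le\eps$ for all separable $P\in\PP(\lambda)$.
\item $\lagn(\eps)$ is the least $\ell$ for which some learner has
$\E R(\hat h)\le R_\Delta+\eps$ for all $P\in\PP(\lambda)$.
\item $\lmm(\eps)$ is defined like $\lsep(\eps)$, but the learner must return
the maximum margin hyperplane through the origin.
\end{itemize}
Each is infinite if there is no such $\ell$.

Put $s_i=\lambda_i/\Delta^2$. The annealed entropy bound of~\cite{MN} gives
$\lmm(\eps)=\tilde O(\eps^{-2}\sum_is_i)$. The margin-adapted dimension of
Sabato, Srebro and Tishby~\cite{SST} gives
$\lagn(\eps)=\tilde O(\eps^{-2}\sum_i\min(1,s_i))$. Both bounds are infinite
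unless $\sum_i\lambda_i<\infty$. The correct answers turn out to involve the
sums
$$
d_1(\eps)=\sum_i\min\Big(1,\frac{s_i}{\eps}\Big),\qquad
d_2(\eps)=\sum_i\min\Big(1,\frac{s_i}{\eps}\Big)^2,\qquad
W(\eps)=\sum_i\min\Big(1,s_i,\frac{s_i^2}{\eps}\Big).
$$
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and
$A\asymp B$ if also $B\lesssim A$. Both sides may be infinite.

\subsection{Summary of the main results}

The first result determines the two minimax sample complexities.

\begin{theorem}[Heavy-Tailed Data]\label{thm:main}
Suppose that $\lambda_2\ge5\Delta^2$ and $0<\eps\le10^{-5}$. Then
$$
\lsep(\eps)\asymp\frac{d_2(\eps)}{\eps}
\qquad\mbox{and}\qquad
\lagn(\eps)\asymp\frac{W(\eps)}{\eps^2}.
$$
In particular, each is finite if and only if $\sum_i\lambda_i^2<\infty$. The
upper bounds are attained by learners that are given $\Delta$ and $\eps$ but
not $\lambda$, and that access the feature vectors only through their inner
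products.
\end{theorem}
The condition on $\lambda_2$ excludes degenerate cases; separability itself
already forces $\lambda_1\ge\Delta^2$. The upper bounds hold without it, with
$1+W$ in place of $W$.

The second result concerns Diffusion Maps~\cite{CL}. Let $T$ be the transition
matrix of the random walk on a weighted undirected graph with $n$ vertices, and
let $\pi$ be its stationary distribution. Let $\nu_i$ be the eigenvalues of
$T$, with eigenfunctions $f_i$ orthonormal in $L_2(\pi)$. The Diffusion Map at
time $\tau$ is $\Phi(v)=(\nu_i^\tau f_i(v))_{i\le n}$, and vertices are sampled
from $\pi$. Since $\E\|\Phi(v)\|^2=\tr T^{2\tau}$, the bound of~\cite{MN} is
governed by the trace at time $2\tau$.\footnote{The estimate
$\E\|\Phi(v)\|^2\le1$ in~\cite{MN} uses the normalization $\sum_vf_i(v)^2=1$,
with $\pi$ uniform. That normalization divides our feature vectors, and so also
our margins, by $\sqrt n$.} It can be replaced by the trace at time $4\tau$,
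provided that the learning rule is changed.

\begin{theorem}[Spectral Kernels]\label{thm:spectral}
Let $\tau\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Let $0<\eps,\Delta\le1$. For every graph and every labeling,
$O(\eps^{-3}\Delta^{-4}\tr T^{4\tau})$ examples suffice for expected risk
$R_\Delta+\eps$. The learner sees nothing of the graph except the values
$\ip{\Phi(u)}{\Phi(v)}$ on the training and test vertices.
\item[(b)] For every $n\ge10^4$ divisible by $5$, there is a weighted graph on
$n$ vertices with $\tr T^{4\tau}\le3$, and a labeling separable with margin
$1/9$, for which the maximum margin classifier has expected risk at least
$1/20$ whenever $\ell\le\sqrt n/200$.
\end{enumerate}
\end{theorem}

\subsection{Summary of the main technical contribution}

Dividing $x$ by $\Delta$, we take $\Delta=1$ from now on. Our learners set
aside $m=\lfloor\ell/2\rfloor$ of the examples as \emph{landmarks}
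$z_1,\dots,z_m$ and discard their labels. They then represent a point $x$ by
\begin{equation}\label{eq:psi}
\psi(x)=(m+1)^{-1/2}\big(\ip{z_1}{x},\dots,\ip{z_m}{x}\big)\in\R^m .
\end{equation}
This familiar map~\cite{BBV,BBS} has the effect of squaring the spectrum, since
$\E\ip{z}{x}^2=\tr\Sigma^2$ for independent $z$ and $x$. The difficulty is to
show that it preserves the margin.

Theorem~\ref{thm:approx} does this. It shows that once $m\ge d_2(\eps)/\eps$,
any fixed linear function of bounded norm is matched to within a constant,
except with probability $O(\eps)$, by some $\ip{a}{\psi(x)}$ with
$\|a\|^2\le1/\eps$. The proof needs no concentration of the empirical
covariance. The combination of landmarks that it produces may have a huge norm
in $\HH$, so that a rule which penalizes this norm need not find it.

For arbitrary labels, the single constraint $\|a\|^2\le1/\eps$ leaves too large
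a class. We therefore construct approximations at all dyadic scales between
$\eps$ and $1$, with a bounded total cost. The learner penalizes a whole chain
of such approximations. Summing over the scales produces the three regimes in
the definition of $W$.

\subsection{Maximum margin classification and convex programming}

The maximum margin classifier is governed by $d_1$ rather than $d_2$. The lower
bound also applies to the hinge loss, the logistic loss, and more generally to
every rule of the form
\begin{equation}\label{eq:soft}
\hat w=\arg\min_w\ \sum_{j=1}^\ell L(y_j\ip{w}{x_j})+\beta\|w\|^2 ,
\end{equation}
where $L:\R\to\R$ is convex and nonincreasing and $\beta>0$. Here $L$ and
$\beta$ may be chosen after seeing the data. A score of zero counts as an
error.

\begin{theorem}[Maximum Margin]\label{thm:mm}
Under the assumptions of Theorem~\ref{thm:main},
$$
\frac{d_1(\eps)}{\eps}\ \lesssim\ \lmm(\eps)\ \lesssim\
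\frac1\eps\sum_i\ln\Big(1+\frac{\min(1,s_i)}{\eps}\Big)\ \lesssim\
\frac{d_1(\eps)}{\eps}\ln\frac1\eps .
$$
In particular, $\lmm(\eps)$ is finite if and only if $\sum_i\lambda_i<\infty$.
The lower bound holds for every rule of the form~\eqref{eq:soft}.
\end{theorem}

As an illustration, consider the second moment counterpart of the power law
model of~\cite{MN}, which was studied there for $\alpha>1$. Let
$s_i=\kappa i^{-2\alpha}$ with $\kappa\ge5\cdot4^\alpha$, so that the $i^{th}$
principal component has root mean square magnitude $O(i^{-\alpha})$.
Theorems~\ref{thm:main} and~\ref{thm:mm} give the following orders, with
constants depending on $\alpha$ and $\kappa$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
 & $\lmm(\eps)$ & $\lsep(\eps)$ & $\lagn(\eps)$\\ \hline
$\alpha>1/2$ & $\eps^{-1-1/(2\alpha)}$ & $\eps^{-1-1/(2\alpha)}$ & $\eps^{-2}$\\
$\alpha=1/2$ & $\infty$ & $\eps^{-2}$ & $\eps^{-2}\ln(1/\eps)$\\
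$1/4<\alpha<1/2$ & $\infty$ & $\eps^{-1-1/(2\alpha)}$ & $\eps^{-1-1/(2\alpha)}$\\
$0\le\alpha\le1/4$ & $\infty$ & $\infty$ & $\infty$
\end{tabular}
\end{center}

The learners of Theorem~\ref{thm:main} do not run in polynomial time. For
separable data, however, a convex program already handles every square summable
spectrum. Let $W'(\eps)=\sum_i\min(s_i,s_i^2/\eps)$.

\begin{theorem}[Convex Programming]\label{thm:convex}
Let $P\in\PP(\lambda)$ be separable, let $0<\eps\le1$, and let
$m\ge W'(\eps)/\eps^2$. Given $m$ landmarks and $m$ further examples, let
$\hat a$ minimize $\sum_{j=1}^m(1-y_j\ip{a}{\psi(x_j)})_+$ subject to
$\|a\|^2\le1/\eps$. Then the classifier
$\operatorname{sign}\ip{\hat a}{\psi(x)}$ has expected risk $O(\eps)$.
\end{theorem}
For power laws with $1/4<\alpha<1/2$, this sample size has the optimal order.

\subsection{Outline of the paper}

Section~\ref{sxn:background} collects the known facts that we use.
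Section~\ref{sxn:upper} proves the approximation theorem and all the upper
bounds. Section~\ref{sxn:lower} proves the lower bounds and
Theorem~\ref{thm:spectral}. Section~\ref{sxn:discussion} compares the results
with earlier work, and Section~\ref{sxn:conclusion} concludes.

\section{Background and preliminaries}\label{sxn:background}

The letter $C$ denotes an absolute constant that may change between
occurrences. The Euclidean norm on $\R^N$ is written $|\cdot|$, and nets are
taken in this norm; a net need not lie in the set it covers. The function
$\clip(t)=\max(-1,\min(1,t))$ acts on vectors coordinatewise. The symbol
$\sigma$ denotes a vector of independent uniform signs. Changing $\eps$ by a
constant factor changes $d_1$, $d_2$, $W$ and the sum in Theorem~\ref{thm:mm}
by at most a constant factor. It therefore suffices to prove upper bounds with
error $C\eps$.

We use the symmetrization, contraction and Kahane inequalities for Rademacher
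sums~\cite{LT}. The last says that $\E Z(\sigma)^4\lesssim(\E Z(\sigma))^4$ for
every seminorm $Z$ on $\R^N$. We also use the following three results.
\begin{enumerate}
\item[(F1)] If $U\subseteq\R^N$ is a subspace of dimension at most $k$ and
$v\in\R^N$, then $\clip(v+U)$ has a $\delta$-net of size at most
$(2+\sqrt N/\delta)^{Ck}$. This is Haussler's packing bound~\cite{H95}, applied
to a bounded class of pseudo-dimension at most $k$.
\item[(F2)] If $E\subseteq\R^N$ is an ellipsoid with semiaxes $c_i$, there are
sets $T_p$ of at most $2^{2^p}$ points such that
$\sup_{v\in E}\sum_{p\ge0}2^{p/2}\dist(v,T_p)\lesssim(\sum_ic_i^2)^{1/2}$.
Also, let $G\subseteq\R^N$, let $\Gamma_p$ be sets of at most $\exp(C2^p)$
points for $p\ge p_0$, and let $\Pi g$ be a point of $\Gamma_{p_0}$ nearest to
$g$. Then
$$
\E\sup_{g\in G}|\ip{\sigma}{g-\Pi g}|\lesssim
\sup_{g\in G}\sum_{p\ge p_0}2^{p/2}\dist(g,\Gamma_p).
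$$
These are the majorizing measure theorem for ellipsoids and the generic
chaining bound~\cite{Tal}.
\item[(F3)] If a subset of $\{\pm1\}^N$ has VC dimension $V$, then the subgraph
of the cube that it induces can be oriented with all outdegrees at most
$V$~\cite{HLW}.
\end{enumerate}

Next, let $f\ge0$ be concave on $[0,\infty)$ with $f(0)=0$. For a positive
operator $S$ of finite rank and a unit vector $e$, Jensen's inequality gives
$\ip{e}{f(S)e}\le f(\ip{e}{Se})$. Hence, if $\xi_1,\dots,\xi_N$ are copies of a
random vector $\xi$ and $(e_i)$ is an orthonormal basis, a second use of
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\tr f\Big(\sum_{j=1}^N\xi_j\otimes\xi_j\Big)\le
\sum_if\big(N\,\E\ip{e_i}{\xi}^2\big).
\end{equation}

Finally, a \emph{leave-one-out rule} predicts each coordinate of a vector
$\mathbf y\in\{\pm1\}^N$ from the other coordinates, possibly at random. Let
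$\operatorname{err}(\mathbf y)$ be its expected number of wrong predictions.
Part (a) of the next lemma is due to Cover~\cite{Cover}.

\begin{lemma}[Leave-one-out rules]\label{lem:cube}
Let $F:\{\pm1\}^N\to[0,\infty)$ change by at most $1$ when one coordinate is
flipped.
\begin{enumerate}
\item[(a)] Some rule has
$\operatorname{err}(\mathbf y)=F(\mathbf y)+N/2-\E F(\sigma)$ for all
$\mathbf y$.
\item[(b)] Let $V_j$ be the VC dimension of $\{F\le j\}$. Some rule has
$\operatorname{err}(\mathbf y)\le2V_{\lceil F(\mathbf y)\rceil+1}$ for all
$\mathbf y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $F_i=\E F(y_1,\dots,y_i,\sigma_{i+1},\dots,\sigma_N)$. Then
$F_i-F_{i-1}=-y_ic_i$, where $c_i$ depends only on $y_1,\dots,y_{i-1}$ and
$|c_i|\le1/2$. Predict $+1$ with probability $1/2+c_i$. The probability of a
mistake is $1/2-y_ic_i$, and the sum over $i$ telescopes.

(b) Call $\lceil F(\mathbf y)\rceil$ the level of $\mathbf y$, and give each
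edge the larger of the levels of its ends. Orient the edges of level $j$ as
(F3) orients them in $\{F\le j\}$. A vertex of level $j$ meets only edges of
levels $j$ and $j+1$, so its outdegree is at most $2V_{j+1}$. The known
coordinates determine an edge, and we predict according to its head. Then
$\operatorname{err}(\mathbf y)$ is the outdegree of $\mathbf y$.
\end{proof}

Such rules give learners in the usual way. Given $m$ examples and a test point,
insert the test point at a uniformly random position in the list. Compute $F$
from the landmarks and the resulting $N=m+1$ points, and use the rule to
predict the missing label. By exchangeability, the expected risk is
$\E\operatorname{err}(\mathbf y)/N$, where $\mathbf y$ lists the labels of $N$
independent examples.

\section{Landmark classifiers in Hilbert spaces}\label{sxn:upper}

This section proves the upper bounds. Section~\ref{sxn:approx} shows that the
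landmark representation contains a good classifier, and
Section~\ref{sxn:entropy} bounds the size of the class in which it lies. The
remaining three subsections combine these facts.

All our bounds increase with each $s_i$, so in this section we take the $s_i$
to be the actual eigenvalues of $\Sigma$, with eigenvectors $e_i$. Almost
surely $x$ is orthogonal to the kernel of $\Sigma$, which we ignore. Throughout,
$0<\eps\le1$, $t_j=2^j\eps$, and $d_2,W,W'$ are evaluated at $\eps$.

\subsection{Bound on the approximation error of landmark classifiers}
\label{sxn:approx}

\begin{theorem}[Approximation error; Upper bound]\label{thm:approx}
Fix $u\in\HH$ with $\|u\|\le2$. There are vectors $a_0,a_1,\ldots\in\R^m$,
depending on the landmarks, and deterministic numbers $\beta_j\ge0$ with
$\sum_j\beta_j\le16$, such that the following hold for
$\delta_j(x)=\ip{u}{x}-\ip{a_j}{\psi(x)}$. Expectations are over the landmarks
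and an independent point $x$.
\begin{enumerate}
\item[(a)] $t_j\|a_j\|^2\le1$ for each $j$, and $\sum_jt_j\|a_j\|^2\le16$.
\item[(b)] $\E\min(1,\delta_j(x)^2)\le8t_j\beta_j+8\eps+4d_2/m$ for each $j$.
\item[(c)] $\E(|\delta_0(x)|-1)_+\le3\eps+4\sqrt{W'/m}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We perform ridge regression in an auxiliary geometry that shrinks the
directions of small variance. The learner never needs to know this geometry.
Let $B$ be the operator with $Be_i=b_ie_i$, where $b_i=\min(1,s_i/\eps)$. Put
$$
M=m+1,\qquad \bar u=B^{1/2}u,\qquad \phi=B^{1/2}x,\qquad
\phi_l=B^{1/2}z_l,\qquad S=\frac1M\sum_{l=1}^m\phi_l\otimes\phi_l .
$$
Fix $j$, write $t=t_j$, and define
$$
\omega=t(S+t)^{-1}\bar u,\qquad
a_j=\frac{1}{t\sqrt M}\big(\ip{\omega}{\phi_l}\big)_{l\le m},\qquad
v=u-\frac1{tM}\sum_{l=1}^m\ip{\omega}{\phi_l}z_l .
$$
Then $\|\omega\|\le2$, $\delta_j(x)=\ip{v}{x}$, and
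$B^{1/2}v=\bar u-S\omega/t=\omega$.

For a positive operator $A$, let
$\gamma_j(A)=\ip{\bar u}{t_jA(A+t_j)^{-2}\bar u}$. For every $c>0$ we have
$t_jc/(c+t_j)^2\le\min(1/4,t_j/c,c/t_j)$. The spectral theorem therefore gives
$\gamma_j(A)\le1$ and $\sum_j\gamma_j(A)\le16$. Since
$t\|a_j\|^2=\ip{\omega}{S\omega}/t=\gamma_j(S)$, this proves (a).

Now split the error as
\begin{equation}\label{eq:split}
\delta_j(x)=\ip{\omega}{\phi}+\ip{(I-B)v}{x}.
\end{equation}
For each $i$, either $b_i=1$ or $s_i=\eps b_i$. So, given the landmarks,
\begin{equation}\label{eq:tail}
\E_x\ip{(I-B)v}{x}^2=\sum_is_i(1-b_i)^2\ip{v}{e_i}^2
\le\eps\|B^{1/2}v\|^2\le4\eps .
\end{equation}

To bound the first term of~\eqref{eq:split}, add $x$ to the landmarks. Let
$$
S^+=S+\frac{\phi\otimes\phi}{M},\qquad \omega^+=t(S^++t)^{-1}\bar u,\qquad
h=\frac{\ip{\phi}{(S^++t)^{-1}\phi}}{M}.
$$
From $(S^++t)\omega=t\bar u+\ip{\omega}{\phi}\phi/M$ we obtain
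$(1-h)\ip{\omega}{\phi}=\ip{\omega^+}{\phi}$. Considering the cases $h\le1/2$
and $h>1/2$ separately,
$$
\min(1,\ip{\omega}{\phi}^2)\le4\ip{\omega^+}{\phi}^2+2h .
$$
The operator $S^+$ is symmetric in the $M$ independent points. Hence, with
$\beta_j=\E\gamma_j(S^+)$,
$$
\E\ip{\omega^+}{\phi}^2=\E\ip{\omega^+}{S^+\omega^+}=t\beta_j .
$$
By the same symmetry, by~\eqref{eq:jensen}, and because $t\ge\eps$,
$$
M\,\E h=\E\tr\big(S^+(S^++t)^{-1}\big)\le\sum_i\min(1,b_is_i/t)\le d_2 .
$$
Part (b) now follows from~\eqref{eq:split}, \eqref{eq:tail} and the inequality
$\min(1,(c+c')^2)\le2\min(1,c^2)+2c'^2$.

For (c), take $j=0$ and let $f(c)=(|c|-1/2)_+$. This function is $1$-Lipschitz
and satisfies $f(c)\le c^2/2$. By~\eqref{eq:split} and~\eqref{eq:tail},
$\E(|\delta_0|-1)_+\le\E f(\ip{\omega}{\phi})+2\eps$. On the landmarks,
$$
\frac1m\sum_lf(\ip{\omega}{\phi_l})\le\frac{M}{2m}\ip{\omega}{S\omega}\le\eps.
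$$
By symmetrization and contraction over the ball of radius $2$, the expectation
$\E f(\ip{\omega}{\phi})$ exceeds that of this average by at most
$4(\E\|\phi\|^2/m)^{1/2}$. Finally, $\E\|\phi\|^2=\sum_ib_is_i=W'$.
\end{proof}

\subsection{Bound on the entropy of clipped linear classifiers}
\label{sxn:entropy}

As in~\cite{SST}, we treat the leading directions through their number and the
remaining directions through their size. Generic chaining lets us combine the
two without losing a logarithm.

\begin{lemma}[Entropy; Upper bound]\label{lem:entropy}
Let $\Psi=\Psi_0+\Psi_1$ be bounded linear maps from a Hilbert space to $\R^N$,
where $\Psi_0$ has rank at most $k$. For $\rho,r>0$, let
$G=\{\clip(\Psi a):\|a\|\le\rho\}$ and
$$
H=H(\rho,r)=1+k\ln\Big(2+\frac{\sqrt N}{r}\Big)
+\ln\det\Big(I+\frac{\rho^2}{r^2}\Psi_1\Psi_1^*\Big).
$$
\begin{enumerate}
\item[(a)] $G$ has an $r$-net of size at most $e^{CH}$.
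\item[(b)] $\E\sup\{\ip{\sigma}{g-g'}:\ g,g'\in G,\ |g-g'|\le r\}
\lesssim r\sqrt H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ be the range of $\Psi_0$. Let $c_i$ be the semiaxes of the ellipsoid
$E=\{\Psi_1a:\|a\|\le\rho\}$, so that the last term of $H$ is
$\sum_i\ln(1+c_i^2/r^2)$. By comparing volumes, the projection of $E$ onto the
axes with $c_i>r$ has an $r$-net $\mathcal N$ of size at most
$\prod_{c_i>r}(3c_i/r)\le e^{2H}$. Thus $E\subseteq\mathcal N+E'$, where $E'$
has the same axes as $E$ and semiaxes $\sqrt2\min(c_i,r)$. The squares of these
semiaxes sum to at most $3r^2H$.

The map $\clip$ is $1$-Lipschitz. So the union over $v\in\mathcal N$ of
$r$-nets of $\clip(v+U)$ is a $3r$-net of $G$. By (F1), it has size at most
$e^{CH}$. Since $H(\rho,r/3)\le9H(\rho,r)$, part (a) follows.

For (b), take the sets $T_p$ that (F2) provides for $E'$, and choose $p_0$ with
$H\le2^{p_0}<2H$. For $p\ge p_0$, let $\Gamma_p$ be the union over
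$v\in\mathcal N+T_p$ of $2^{p_0-p}r$-nets of $\clip(v+U)$. By (F1), the
logarithm of its size is at most
$$
2H+2^p+Ck\ln\big(2+2^{p-p_0}\sqrt N/r\big)\lesssim2^p .
$$
Each $g\in G$ lies in $\clip(v+v'+U)$ for some $v\in\mathcal N$ and $v'\in E'$,
and then $\dist(g,\Gamma_p)\le\dist(v',T_p)+2^{p_0-p}r$. Consequently,
$$
\sum_{p\ge p_0}2^{p/2}\dist(g,\Gamma_p)\lesssim r\sqrt H .
$$
It follows that $\E\sup_g|\ip{\sigma}{g-\Pi g}|\lesssim r\sqrt H$, and also
that $|g-\Pi g|\lesssim r$. The differences $\Pi g-\Pi g'$ with $|g-g'|\le r$
therefore have length $O(r)$, and there are at most $e^{CH}$ of them. The
expected maximum of their inner products with $\sigma$ is $O(r\sqrt H)$.
\end{proof}

We apply the lemma to $N$ independent points $x_1,\dots,x_N$, with
$$
\Psi a=\big(\ip{a}{\psi(x_i)}\big)_{i\le N},\qquad g_a=\clip(\Psi a).
$$
Let $Q$ be the orthogonal projection that removes $e_1,\dots,e_k$, and let
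$\Psi_1$ be the matrix with entries $\ip{Qx_i}{z_l}/\sqrt{m+1}$. Then
$\Psi-\Psi_1$ has rank at most $k$. For every $c>0$,
\begin{equation}\label{eq:square}
\E\tr\Psi_1\Psi_1^*\le N\sum_{i>k}s_i^2,\qquad
\E\ln\det(I+c\Psi_1\Psi_1^*)\le\sum_{i>k}\ln(1+cNs_i^2).
\end{equation}
Indeed, given the landmarks, the mean of $\Psi_1^*\Psi_1$ is $N/(m+1)$ times
the Gram matrix of the vectors $\Sigma^{1/2}Qz_l$. Their coordinates have
second moments $s_i^2$ for $i>k$, and vanish for $i\le k$. This gives the first
bound. The second follows from the concavity of $\ln\det$ and~\eqref{eq:jensen}.

For $\mathbf y\in\{\pm1\}^N$, define the loss
$$
\mathcal L(a,\mathbf y)=\tfrac12\big(N-\ip{\mathbf y}{g_a}\big)
=\tfrac12\sum_i|y_i-g_{a,i}| .
$$
It changes by at most $1$ when one label is flipped. Given $w$ with
$\|w\|\le1$, apply Theorem~\ref{thm:approx} to $u=2w$. An example with
$y\ip{w}{x}\ge1$ and $|\delta_0(x)|\le1$ contributes nothing to
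$\mathcal L(a_0,\mathbf y)$. So for the true labels,
\begin{equation}\label{eq:loss}
\frac1N\E\mathcal L(a_0,\mathbf y)\le\p[\,y\ip{w}{x}<1\,]
+C\Big(\eps+\frac{d_2}{m}\Big).
\end{equation}

\subsection{Learning with separable data: first upper bound of
Theorem~\ref{thm:main}}

\begin{proof}
Let $N=m+1$, and use the rule of Lemma~\ref{lem:cube}(b) with
$$
F(\mathbf y)=\min\{\mathcal L(a,\mathbf y):\ \|a\|^2\le1/\eps\}.
$$
For the analysis, take $k=\#\{i:s_i>\eps\}\le d_2$, and write
$\Theta=\tr\Psi_1\Psi_1^*$. We claim that
\begin{equation}\label{eq:vc}
V_j\lesssim1+j+k+\sqrt{\Theta/\eps}.
\end{equation}
Suppose that $\{F\le j\}$ shatters a set of $V>64j$ coordinates. Restrict all
vectors to these coordinates, and put $r=\sqrt V/4$. Since
$|\mathbf y-g_a|^2\le4\mathcal L(a,\mathbf y)$, every point of $\{\pm1\}^V$ is
within distance $2\sqrt j\le r$ of some $g_a$ with $\|a\|^2\le1/\eps$. By
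Lemma~\ref{lem:entropy}(a), this cube is covered by $e^{CH}$ balls of radius
$2r$, where $H\le1+k\ln6+16\Theta/(\eps V)$. Two points of the cube in the same
ball differ in at most $V/4$ coordinates. By Hoeffding's inequality, each ball
therefore contains at most a fraction $e^{-V/8}$ of the cube. Hence
$V\lesssim1+k+\Theta/(\eps V)$, which proves~\eqref{eq:vc}.

By~\eqref{eq:square}, $\E\Theta\le N\eps^2d_2$, so
$\E\sqrt{\Theta/\eps}\le\sqrt{N\eps d_2}\le N\eps+d_2$. Separability gives
$d_2\ge1$, and it makes the first term on the right of~\eqref{eq:loss} vanish
for a suitable $w$. Thus
$$
\E R(\hat h)\lesssim\frac{1+\E F(\mathbf y)+k+N\eps+d_2}{N}
\lesssim\eps+\frac{d_2}{m},
$$
which is $O(\eps)$ when $m\ge d_2/\eps$.
\end{proof}

\subsection{Learning with arbitrary labels: second upper bound of
Theorem~\ref{thm:main}}\label{sxn:agnostic}

\begin{proof}
Let $m\ge(1+W)/\eps^2$ and $N=m+1$. Since $\eps d_2\le W$, we have
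$d_2/m\le\eps$. Choose $J$ with $1/2<t_J\le1$, and for $0\le j\le J$ put
$$
q_j(a,a')=t_j\big(\|a\|^2+\|a'\|^2\big)+\frac{|g_a-g_{a'}|^2}{Nt_j}.
$$
Use the rule of Lemma~\ref{lem:cube}(a) with
$$
F(\mathbf y)=\inf\Big\{\mathcal L(c_0,\mathbf y)
+\eps N\sum_{j=0}^Jq_j(c_j,c_{j+1}):\ c_0,\dots,c_J\in\R^m,\ c_{J+1}=0\Big\}.
$$
The expected risk is at most $R_\Delta+C\eps$ once we show that
\begin{equation}\label{eq:two}
\E F(\mathbf y)\le N(R_\Delta+C\eps)\qquad\mbox{and}\qquad
N/2-\E F(\sigma)\lesssim\eps N .
\end{equation}

\emph{The true labels.} Fix $w$ with $\|w\|\le1$, and for $j\le J$ take
$c_j=a_j$ from Theorem~\ref{thm:approx} with $u=2w$. By part (a) of that
theorem, the norm terms in $\sum_jq_j$ total $O(1)$. Let
$g_*=(\clip\ip{u}{x_i})_{i\le N}$. By part (b),
$$
\E|g_{a_j}-g_*|^2\le4N\,\E\min(1,\delta_j^2)\lesssim N(t_j\beta_j+\eps).
$$
So for $j<J$, the distance term in $q_j$ has mean
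$O(\beta_j+\beta_{j+1}+2^{-j})$. For $j=J$ it is at most $2$. Hence
$\E\sum_jq_j(c_j,c_{j+1})\lesssim1$. Adding~\eqref{eq:loss} and taking the
infimum over $w$ proves the first half of~\eqref{eq:two}.

\emph{Random labels.} Condition on the landmarks and on $x_1,\dots,x_N$. Since
$g_{c_0}=\sum_{j\le J}(g_{c_j}-g_{c_{j+1}})$,
$$
\frac N2-F(\sigma)\le\sum_{j=0}^JY_j,\qquad\mbox{where}\quad
Y_j=\sup_{a,a'}\Big[\tfrac12\ip{\sigma}{g_a-g_{a'}}-\eps Nq_j(a,a')\Big].
$$
Fix $j$, and let
$Z(\theta)=\sup\{\ip{\sigma}{g_a-g_{a'}}:q_j(a,a')\le\theta^2\}$. As $q_j$ is
symmetric, $Z(\theta)$ is a seminorm in $\sigma$. Take $k=\#\{i:s_i>1\}$, and
put
$$
H_j=1+k\ln\Big(2+\frac1{t_j}\Big)
+\ln\det\Big(I+\frac{\Psi_1\Psi_1^*}{Nt_j^2}\Big),\qquad
\theta_0^2=t_j+\frac{t_jH_j}{\eps^2N}.
$$
For $\theta\ge\theta_0$, apply Lemma~\ref{lem:entropy}(b) with
$\rho=\theta/\sqrt{t_j}$ and $r=\theta\sqrt{Nt_j}$. Since $\theta^2\ge t_j$, we
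have $H(\rho,r)\le H_j$, and so
$$
\E_\sigma Z(\theta)\lesssim\theta\sqrt{Nt_jH_j}\le\eps N\theta\theta_0 .
$$
Write $A=\eps N\theta_0^2$. By Kahane's inequality,
$\E_\sigma Z(2^p\theta_0)^4\lesssim16^pA^4$. We split the supremum in $Y_j$
according to the size of $q_j$, and use $(z-b)_+\le z^4/b^3$ for $b>0$. This
gives
$$
\E_\sigma Y_j\le\E_\sigma Z(\theta_0)
+\sum_{p\ge1}\E_\sigma\big(Z(2^p\theta_0)-4^{p-1}A\big)_+
\lesssim A=\eps Nt_j+\frac{t_jH_j}{\eps}.
$$

It remains to sum over the scales. We have
$\sum_{j\le J}t_j\ln(2+1/t_j)\lesssim1$. For any $s>0$, we also have
$$
\sum_{j\le J}t_j\ln(1+s^2/t_j^2)\lesssim\min(s,s^2/\eps).
$$
To see this, note that the terms with $t_j\ge s$ are at most $s^2/t_j$, and
total at most $2s^2/\max(s,\eps)$. The other terms occur only if $s>\eps$, and
total at most $s\sum_{p\ge0}2^{-p}\ln(1+4^{p+1})$. By~\eqref{eq:square},
$$
\sum_{j\le J}t_j\,\E H_j\lesssim1+k+\sum_{i>k}\min(s_i,s_i^2/\eps)=1+W .
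$$
Therefore $N/2-\E F(\sigma)\lesssim\eps N+(1+W)/\eps\lesssim\eps N$.
\end{proof}

\subsection{Learning by convex programming: upper bounds of
Theorems~\ref{thm:mm} and~\ref{thm:convex}}

Both bounds follow from a double sample argument.

\begin{lemma}[Margin bound]\label{lem:margin}
Let $\psi$ be any fixed feature map into a Hilbert space. Suppose a learner
chooses $\hat a$ with $\|\hat a\|\le\rho$ from $m$ examples. Let $\hat L$ be the
fraction of these examples with $y\ip{\hat a}{\psi(x)}<1/2$. Then for every
$r>0$, its expected risk is at most
$$
2\,\E\hat L+C\,\frac{r^2+\E H(\rho,r)}{m},
$$
where $H$ is computed on $N=2m$ independent points.
\end{lemma}
\begin{proof}
Draw $m$ pairs of examples, and fix the net of Lemma~\ref{lem:entropy}(a) for
these $2m$ points. Then assign one member of each pair, at random, to the
training set $I$ and the other to the test set $I'$. For each net point $g$,
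let $A_g=\{i:y_ig_i<1/4\}$ and $X_g=\#(A_g\cap I')-2\,\#(A_g\cap I)$. Each pair
contributes to $X_g$ either $0$, or $-1$, or one of $1$ and $-2$ with equal
probability. Since $e^{1/3}+e^{-2/3}<2$, we get $\E e^{X_g/3}\le1$. Hence
$\E\max_gX_g\lesssim\E H$.

Some net point $g$ differs from $g_{\hat a}$ by at least $1/4$ in at most
$16r^2$ coordinates. The number of test errors is then at most
$\#(A_g\cap I')+16r^2$, while $\#(A_g\cap I)\le m\hat L+16r^2$. So there are at
most $2m\hat L+48r^2+\max_gX_g$ test errors.
\end{proof}

For Theorem~\ref{thm:mm}, take $\psi(x)=x$, $m=\ell$, $\rho=1$ and
$r^2=\eps\ell$. The unit vector of maximum margin has $\hat L=0$. Let
$k=\#\{i:s_i>1\}$ and $\Psi_1a=(\ip{a}{Qx_i})_i$. By~\eqref{eq:jensen},
$$
\E H\le1+k\ln\big(2+\sqrt{2/\eps}\big)+\sum_{i>k}\ln(1+2s_i/\eps)
\lesssim\sum_i\ln\big(1+\min(1,s_i)/\eps\big).
$$
This proves the first upper bound. The second follows by comparing the sums
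term by term.

For Theorem~\ref{thm:convex}, condition on the landmarks, and take
$\rho^2=1/\eps$, $r^2=\eps m$ and $k=0$. Let $w$ be a separating vector. The
vector $a_0$ of Theorem~\ref{thm:approx} for $u=2w$ is feasible, and its hinge
loss on an example is at most $(|\delta_0(x)|-1)_+$. Since $\hat L$ is at most
twice the mean hinge loss of $\hat a$, part (c) of that theorem gives
$\E\hat L\le14\eps$. By~\eqref{eq:square} and the inequality
$\ln(1+2c^2)\le2\min(c,c^2)$, we have $\E H\le1+2W'/\eps$. Separability gives
$W'\ge1$, so the expected risk is $O(\eps)$.

\section{Lower bounds}\label{sxn:lower}

We first treat arbitrary learners, then maximum margin classifiers, and finally
Diffusion Maps. All the distributions below have finite support. In the first
two subsections, $s_2\ge5$, $(e_i)$ is a fixed orthonormal basis,
$0<\eta\le1/12$, and $\mu_i=\min(1,s_i/\eta)$. By Weyl's inequality, a
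distribution belongs to $\PP(\lambda)$ if
\begin{equation}\label{eq:member}
\|\Sigma\|\le5\quad\mbox{and}\quad
\Sigma\preceq\Sigma_0+\eta\diag(\mu_i)_{i\ge3}
\quad\mbox{for some $\Sigma_0$ of rank at most $2$.}
\end{equation}

\subsection{Bounds for arbitrary learners: completing the proof of
Theorem~\ref{thm:main}}

The hard distribution resembles the keyword model in the appendix
of~\cite{MN}. An example is a random set of keywords with hidden signs, and
nothing is known about its label until one of its keywords has been seen. The
squares in $d_2$ arise as collision probabilities.

\begin{lemma}[Separable data; Lower bound]\label{lem:lbsep}
If $\ell\le d_2(\eta)/(4\eta)$, then every learner has expected risk at least
$\eta/512$ on some separable $P\in\PP(\lambda)$.
\end{lemma}
\begin{proof}
We choose a finite index set $I$ such that $D=\sum_{i\in I}\mu_i^2$ is at least
$\max(1,\eta\ell)$. If $d_2(\eta)\ge4$, we can take $I=\{3,\dots,n\}$ with $n$
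large. Otherwise we take $I=\{2\}$. Put $p_i=\mu_i/D$ and $q=\eta/16$, and fix
signs $(\sigma_i)_{i\in I}$.

To generate an example, draw independently a uniform label $y$, a coin with
probability $q$ of heads, and a set $A\subseteq I$ containing each $i$
independently with probability $p_i$. Call the example \emph{rare} if the coin
shows heads and $\sum_{i\in A}\mu_i\ge1/2$. Let
$$
x=y\sqrt{8D}\sum_{i\in A}\sigma_ie_i\quad\mbox{if it is rare,}\qquad
x=y\sqrt2\,e_1\quad\mbox{otherwise.}
$$
The vector $v=D^{-1/2}\sum_{i\in I}\sigma_i\mu_ie_i$ has unit length, and
$(e_1+v)/\sqrt2$ separates the data with margin $1$. Dropping the condition on
$A$ can only increase the second moment of the rare part, so
$$
\Sigma\preceq2\,e_1\otimes e_1
+\frac\eta2\big(v\otimes v+\diag(\mu_i)_{i\in I}\big).
$$
Thus~\eqref{eq:member} holds for either choice of $I$.

The sum $\sum_{i\in A}\mu_i$ has mean $1$ and variance at most $1$. By the
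Paley--Zygmund inequality, it is at least $1/2$ with probability at least
$1/8$. The set $A$ of the test example meets the set of some rare training
example with probability at most $q\ell\sum_ip_i^2=q\ell/D\le1/16$. So with
probability at least $q/16$, the test example is rare and none of its
coordinates has been seen.

Now let the signs be uniformly random. The event just described depends only on
the coins and the sets. On it, the learner sees $(\sigma_i)_{i\in A}$ only
through the products $y\sigma_i$, which are independent of $y$. It therefore
errs with probability $1/2$. The average risk is at least $q/32$.
\end{proof}

The cost of label noise is found by the standard method of Assouad.

\begin{lemma}[Arbitrary labels; Lower bound]\label{lem:lbagn}
Suppose that $I=\{i\ge2:s_i\ge\eta\}$ is finite, and let
$V=\sum_{i\in I}\min(1,s_i)$. If $\ell\le V/\eta^2$, then every learner has
expected risk at least $R_\Delta+\eta/16$ on some $P\in\PP(\lambda)$.
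\end{lemma}
\begin{proof}
For $i\in I$, put $c_i=\min(1,s_i)$, $q_i=c_i^2/(2V)$ and
$b_i=\eta/(2c_i)\le1/2$. With probability $q_i$, let $x=\sqrt{2V/c_i}\,e_i$ and
let $y$ have mean $\sigma_ib_i$. With the remaining probability, let
$(x,y)=(\sqrt2e_1,1)$. Then $\Sigma$ is diagonal, with $i^{th}$ entry at most
$s_i$. The unit vector $e_1/\sqrt2+\sum_i\sigma_i\sqrt{c_i/(2V)}\,e_i$ shows
that $R_\Delta$ is the Bayes risk.

Flipping $\sigma_i$ changes the law of the sample by a Kullback--Leibler
divergence of at most $3\ell q_ib_i^2\le3/8$. By Pinsker's inequality, for
random signs the learner disagrees with $\sigma_i$ at the $i^{th}$ point with
probability at least $1/4$. The average excess risk is thus at least
$\frac14\sum_iq_ib_i=\eta/16$.
\end{proof}

Take $\eta=1024\eps$. Lemma~\ref{lem:lbsep} gives
$\lagn(\eps)\ge\lsep(\eps)\gtrsim d_2(\eta)/\eta\asymp d_2(\eps)/\eps$. If this
is finite, Lemma~\ref{lem:lbagn} also gives $\lagn(\eps)\ge V/\eta^2$. Since
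$V\ge1$, we have $W(\eta)\le2V+\eta d_2(\eta)$. Hence
$\lagn(\eps)\gtrsim W(\eps)/\eps^2$, and Theorem~\ref{thm:main} is proved.

\subsection{Bound for maximum margin classifiers: completing the proof of
Theorem~\ref{thm:mm}}

\begin{lemma}[Maximum margin; Lower bound]\label{lem:lbmm}
If $\ell<(d_1(\eta)-2)/(42\eta)$, there is a separable $P\in\PP(\lambda)$ on
which the maximum margin classifier, and every rule~\eqref{eq:soft}, has
expected risk at least $\eta/4$.
\end{lemma}
\begin{proof}
Choose $n$ so that $D=\sum_{i=3}^n\mu_i\ge42\eta\ell$. Put $q=\eta/2$ and
$v=-e_1+3e_2$. The label $y$ is uniform. With probability $1-q$, the example is
\emph{common} and $yx=2e_1$. Otherwise it is \emph{rare} and
$yx=v+\sqrt D\,e_i$, where $i\in\{3,\dots,n\}$ is drawn with probability
$\mu_i/D$. The vector $(e_1+e_2)/2$ separates the data with margin $1$. Also,
$$
\Sigma\preceq4\,e_1\otimes e_1+\eta\,v\otimes v+\eta\diag(\mu_i)_{i\ge3},
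$$
so~\eqref{eq:member} holds.

Let $K$ be the number of rare training examples, so that $\E K=q\ell\le D/84$.
By Markov's inequality, $\p[K>D/20]\le20/84$ and $\p[K>\ell/6]\le1/4$. A rare
test example has the same index as some training example with probability at
most $q\ell\sum_i(\mu_i/D)^2\le1/84$. So with probability at least $q/2$, the
test example is rare and none of these three events occurs. We show that it is
then misclassified.

For each rule in question, the optimality conditions give
$\hat w=\sum_j\alpha_jy_jx_j$ with $\alpha_j\ge0$. Moreover,
$$
y_j\ip{\hat w}{x_j}>y_l\ip{\hat w}{x_l}\quad\Longrightarrow\quad
\alpha_j\le\alpha_l .
$$
For~\eqref{eq:soft} this is the monotonicity of the subdifferential of $L$, and
for the maximum margin rule it is complementary slackness. Let $A_0$ and $A_1$
be the sums of the $\alpha_j$ over the common and the rare examples. The test
example has score $y\ip{\hat w}{x}=\ip{\hat w}{v}=10A_1-2A_0$. Suppose that
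this is positive.

A rare training example $j$ then has score at least $D\alpha_j$, while all
common examples have score $4A_0-2A_1\le4A_0$. If the score of $j$ is at most
the common score, then $\alpha_j\le4A_0/D$. If it is larger, then
$\alpha_j\le A_0/(\ell-K)$. Hence
$$
A_1\le KA_0\max\Big(\frac4D,\frac1{\ell-K}\Big)\le\frac{A_0}5,
$$
which contradicts $10A_1-2A_0>0$.
\end{proof}

Again take $\eta=1024\eps$. The lower bound of Theorem~\ref{thm:mm} follows
from Lemma~\ref{lem:lbmm} if $d_1(\eta)\ge4$. Otherwise it follows from
Lemma~\ref{lem:lbsep}, because $d_2(\eta)\ge2$.

\subsection{Learning with spectral kernels: proof of Theorem~\ref{thm:spectral}}

\begin{proof}
(a) By orthonormality, $\Sigma=\diag(\nu_i^{2\tau})$. Both $1$ and $W(\eps)$
are therefore at most $\eps^{-1}\Delta^{-4}\tr T^{4\tau}$. The learner of
Section~\ref{sxn:agnostic} gives the claim.

(b) Split the vertices into two communities of sizes $4n/5$ and $n/5$, labeled
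$+1$ and $-1$. Define $0<\zeta\le\nu<1$ by $\nu^{2\tau}=1/100$ and
$\zeta^{2\tau}=n^{-1/2}$. The walk jumps to a uniform vertex with probability
$1-\nu$, jumps to a uniform vertex of its own community with probability
$\nu-\zeta$, and otherwise stays in place. Then $T$ is symmetric and $\pi$ is
uniform.

Let $f$ equal $1/2$ on the large community and $-2$ on the small one. The
constant function and $f$ are orthonormal eigenfunctions, with eigenvalues $1$
and $\nu$. All other eigenvalues equal $\zeta$, so $\tr T^{4\tau}\le3$. The
label is $\frac35+\frac45f=\ip{w}{\Phi}$ for $w=(\frac35,8,0,\dots,0)$, so the
margin is at least $1/9$. The kernel is
$$
\ip{\Phi(u)}{\Phi(v)}=\sqrt n\,\mathbf 1[u=v]+K_0(u,v),
$$
where $K_0(u,v)=1-n^{-1/2}+(\frac1{100}-n^{-1/2})f(u)f(v)\in[0.99,1.04]$.

Suppose that the training vertices and the test vertex are all distinct. The
Gram matrix of the vectors $y_j\Phi(v_j)$ is $\sqrt n(I+E)$, where each row of
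$E$ has absolute sum at most $1.04\ell/\sqrt n\le0.0052$. The solution of
$\sqrt n(I+E)\alpha=\mathbf 1$ thus has $|\sqrt n\,\alpha_j-1|\le0.006$ for all
$j$. As these coefficients are positive, $\sum_j\alpha_jy_j\Phi(v_j)$ satisfies
the optimality conditions for the maximum margin hyperplane. Its value at the
test vertex is $n^{-1/2}\sum_jc_jy_j$, with every $c_j\in[0.98,1.05]$. This is
positive if at most $2/5$ of the training labels are negative, which by
Markov's inequality has probability at least $1/2$. The test label is
independently negative with probability $1/5$. Subtracting the probability of a
repeated vertex, the expected risk is at least $1/10-\ell^2/n\ge1/20$.
\end{proof}

\section{Discussion}\label{sxn:discussion}

Several lines of earlier work bear on our results and methods.
\begin{itemize}
\item
The closest result is that of Sabato, Srebro and Tishby~\cite{SST}, which
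refines the norm-based bounds of~\cite{BM,MN}. Their margin-adapted dimension
is of order $\sum_i\min(1,s_i)$. They prove a lower bound of this order for
sub-Gaussian product distributions, which applies to the worst rule that
minimizes the empirical margin error. They do not determine the dependence on
$\eps$. Theorem~\ref{thm:main} replaces their dimension by $W(\eps)$, which is
never of larger order and can be finite when theirs is infinite. It also
removes the logarithms, and its lower bound applies to all learners. They show
that second moments cannot by themselves give a lower bound for each individual
distribution. This is consistent with our lower bounds, which concern the worst
case over $\PP(\lambda)$.
\item
In terms of the radius of the data, sharp margin bounds are due to Larsen and
Schalburg~\cite{LS} and, for the maximum margin classifier, to Hanneke and
Kontorovich~\cite{HK}. When only the radius and the margin are given, that
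classifier is optimal on separable data. Such bounds can be stronger than ours
for data with a small radius, but they do not control the classes
$\PP(\lambda)$ with $\sum_i\lambda_i=\infty$.
\item
Representing a point by its inner products with sampled points is an old idea;
see Balcan, Blum and Vempala~\cite{BBV} and Balcan, Blum and
Srebro~\cite{BBS}. Zhai \emph{et al.}~\cite{Zhai} study regression with
spectral transformations of a kernel estimated from unlabeled data. These
analyses assume a bounded kernel. The new point in Theorem~\ref{thm:approx} is
that the number of landmarks depends on neither the radius nor the trace.
\item
For light-tailed regression and mixture models, it is known that many weak
directions act as an unwanted regularizer, and that sums of squared eigenvalues
control the remaining fluctuations. Known remedies include negative ridge
parameters~\cite{TB,TCFB}, inflating the interpolator~\cite{Freeman}, and
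deleting the diagonal of the Gram matrix~\cite{Ndaoud}. The same mechanism
underlies Theorem~\ref{thm:spectral}(b). Up to constants, $d_1$ and $d_2$ are
the two degrees of freedom of ridge regression; see, \emph{e.g.},~\cite{AL}.
Our upper bounds differ from this work in needing only second moments and no
model for the labels.
\item
The leave-one-out identity in Theorem~\ref{thm:approx} is classical. For its
use together with exchangeability in ridge regression, see~\cite{MR}. The
quantities $Y_j$ of Section~\ref{sxn:agnostic} are offset Rademacher processes
of the kind studied in~\cite{LRS}.
\end{itemize}

\section{Conclusion}\label{sxn:conclusion}

When only the spectrum of the data is constrained, square summability is
necessary and sufficient for dimension-independent margin classification. The
sample complexity is given by an explicit sum over the eigenvalues, both for
separable data and for arbitrary labels. The stronger summability condition in
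earlier bounds is exactly what the maximum margin rule requires. Our bounds
concern the expected risk, and we have not determined the optimal dependence on
a confidence parameter. It also remains open whether the logarithmic gap in
Theorem~\ref{thm:mm} can be closed, and whether the optimal separable rate can
be attained in polynomial time for every spectrum.

\end{document}
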